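# Global Convergence of Mixture-Wasserstein Flows Through Expectation-Maximisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable Expectation-Maximisation (EM) was introduced by Boïté et al. to move a point cloud until its fitted Gaussian mixture matches a target in the Mixture-Wasserstein distance $\mathrm{MW}_2$. We ask whether such flows reach their target. We show that all four of their gradient methods can be trapped far from it, even with two components and fixed uniform weights. We then prove that a simple variant of their Warm-Start flow converges globally. For every target with $K$ components in $\mathbb R^d$, and for almost every cloud of $n$ points and initialisation, its truncated error averaged over $T$ iterations is $O(1/T+Kd^2/n)$. We assume no separation, no model for the data and no convergence of EM. The weights may be learned and the target weights are arbitrary. The proof is a volume argument on the joint space of data and parameters, which also applies to barycentres and other losses.

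## 1 Introduction

The EM algorithm [DLR77] is the usual way of fitting a Gaussian Mixture Model (GMM) to a point cloud. Boïté, Tanguy, Delon, Desolneux and Flamary [Boï+25] use it in the opposite direction. The cloud $X$ becomes the unknown, and is moved by gradient descent until its fitted GMM is close to a target $\nu$ in the distance $\mathrm{MW}_2$ of [DD20]. This gives a transport loss whose cost is linear in the number of points, with applications to barycentres, colour and style transfer, and textures.

They propagate gradients in four ways: automatic differentiation (AD), approximate implicit differentiation (AI), one-step differentiation (OS), and a Warm-Start flow. They find local minima caused by the mixture weights, and recommend Warm-Start with fixed uniform weights. Whether any of these flows reaches its target is left open.

**Why is convergence in doubt?** The problem is bi-level, with a non-concave inner likelihood. As the data move, the local maximum tracked by EM can degenerate or disappear. Existing analyses exclude this through parametric Morse or Morse–Bott conditions [AM22, Bol+25], and their conclusions concern stationarity. With $K\ge2$ and learned weights, the GMM likelihood is not Morse, since equal components give curves of critical points.

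Global results on EM itself concern fixed data in special models, such as two components [XHM16, WZ21] or dimension one [Uni26]. In general there are bad local maxima [Jin+16]. To our knowledge, no global guarantee exists for a flow through EM with $K\ge2$.

**Objectives.** We prove two main results.

- **Global convergence (Theorem 3.1).** We modify Warm-Start so that the E-step is not differentiated, the components travel with the points, and EM is damped. With learned weights, excess mass is also transferred between components. This flow reaches any target from almost every start, up to an error $O(Kd^2/n)$.
- **A modification is necessary (Theorem 3.2).** With fixed uniform weights, the exact EM–$\mathrm{MW}_2^2$ loss has strict local minima far from the target. AD, AI, OS and Warm-Start are all trapped from open sets of initial conditions.

The first result rests on a likelihood budget (Theorem 2.3). Consider the measure on pairs (dataset, parameter) whose density is the likelihood. An EM step that gains $G$ in average log-likelihood expands this measure by $e^{nG}$, while the remaining effects of an iteration contract it by at most $e^{O(Kd^2)}$. The volume available is limited, so EM cannot keep resisting the outer descent.

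Several ingredients are known. Damped EM is the deterministic form of online EM [CM09], and its reading as mirror ascent follows [KKS21]. Transport along a randomly drawn component comes from [DD20], mixtures of Gaussian velocity fields appear in [Rap+24], and gradient steps on components in [Lam+22]. Decreasing a Kullback–Leibler divergence by successive transports is the idea behind Gaussianisation and iterative colour transfer [CG00, PKD07]. Using a density in place of a Lyapunov function is due to Rantzer [Ran01], and we conclude as in Barron's no-hypercompression inequality (see [Grü07]).

**Paper outline.** Section 2 defines the flow and proves the budget. Section 3 states the two main results. Section 4 treats infinite samples, general losses and restarts. The longer proofs are in the supplementary material.

## 2 Moving Data Through the Expectation-Maximisation Algorithm

### 2.1 The Damped EM Step

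A parameter $\theta=(w_k,g_k)_{k\le K}$ consists of positive weights summing to one and non-degenerate Gaussians $g_k=\mathcal N(m_k,\Sigma_k)$. We write $\mu(\theta)=\sum_kw_kg_k$ and identify measures with their densities. For $X=(x_1,\dots,x_n)$, set
$$\ell(\theta,X)=\frac1n\sum_i\log\mu(\theta)(x_i),\qquad \gamma_k=\frac{w_kg_k}{\mu(\theta)},\qquad \Gamma_k=\frac1n\sum_i\gamma_k(x_i).$$
Let $\hat g_k$ be the Gaussian with the mean and covariance of the points weighted by $\gamma_k(x_i)$. Fix positive weights $\pi$, which will be those of the target, and put $\omega=\min_k\pi_k$. As in [Boï+25], there are two EM maps.

- With *learned weights*, $F(\theta,X)=(\Gamma_k,\hat g_k)_k$.
- With *fixed weights*, $w=\pi$ throughout and $F(\theta,X)=(\pi_k,\hat g_k)_k$.

Let $\mathsf t(x)$ be the vector of the $p_1=d(d+3)/2$ monomials of degree one or two, and let $\mathsf t(g)=\int\mathsf t\,dg$. We identify $\theta$ with $(w_k\mathsf t(g_k))_k$, completed by $w_1,\dots,w_{K-1}$ when the weights are learned. The parameter space $\Theta$ is then an open convex subset of $\mathbb R^p$, with $p\le3Kd^2$. We write $d\theta$ for its Lebesgue measure.

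Fix $\beta\in(0,1)$. With learned weights, put $h=\beta$ and $w'=(1-\beta)w+\beta\Gamma$. With fixed weights, put $h=\beta\omega$ and $w'=\pi$. The *damped step* $\theta'=F_\beta(\theta,X)$ has weights $w'$ and components given by
$$\mathsf t(g_k')=(1-b_k)\,\mathsf t(g_k)+b_k\,\mathsf t(\hat g_k),\qquad b_k=h\Gamma_k/w_k'\in(0,1).\tag{1}$$
It maps $\Theta$ into $\Theta$ for every $X$, and has the same fixed points as $F$. With learned weights it is simply $(1-\beta)\theta+\beta F(\theta,X)$. Finally, let
$$D(\theta'\|\theta)=\mathrm{KL}(w'\|w)+\sum_kw_k'\,\mathrm{KL}(g_k'\|g_k).$$

**Lemma 2.1.** For every $X$, the map $\theta\mapsto\theta'=F_\beta(\theta,X)$ is injective, its Jacobian determinant is at least $(1-\beta)^p$, and
$$D(\theta'\|\theta)\le h\,\big(\ell(\theta',X)-\ell(\theta,X)\big).$$

*Proof.* We use natural parameters $\zeta$, which range over an open convex set. In both cases there is a smooth function $A$, with $\nabla^2A\succ0$ and Bregman divergence $D$, such that
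$$\theta=\nabla A(\zeta),\qquad\theta'=\theta+h\nabla_\zeta\ell,\qquad \beta A+h\ell\ \text{ is convex in }\zeta.$$

With learned weights, the laws $w_kg_k(x)$ of the pair (label, point) form a regular minimal exponential family with mean parameter $\theta$. Let $A$ be its log-partition function. Then $A+\ell$ is an average of log-sum-exps of linear forms, so it is convex. Its gradient is $F(\theta,X)$.

With fixed weights, write $g_k=\exp(\langle\zeta_k,\mathsf t\rangle-a(\zeta_k))$ and take $A=\sum_k\pi_ka(\zeta_k)$. Then $\nabla_{\zeta_k}\ell=\Gamma_k(\mathsf t(\hat g_k)-\mathsf t(g_k))$. Moreover,
$$\ell+\sum_ka(\zeta_k)=\frac1n\sum_i\log\sum_k\pi_k\exp\Big(\langle\zeta_k,\mathsf t(x_i)\rangle+\sum_{l\ne k}a(\zeta_l)\Big)$$
is convex. So is $\beta A+h\ell$, because $\beta\pi_k\ge h$.

Now put $\Phi=A+h\ell$. We have $\theta'=\nabla\Phi(\zeta)$ and $\nabla^2\Phi\succeq(1-\beta)\nabla^2A\succ0$. This gives injectivity, and the Jacobian is $\det\nabla^2\Phi/\det\nabla^2A\ge(1-\beta)^p$. Convexity also gives $\Phi(\zeta')-\Phi(\zeta)\ge\langle\theta',\zeta'-\zeta\rangle$, which reads
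$$h\big(\ell(\theta',X)-\ell(\theta,X)\big)\ge A(\zeta)-A(\zeta')-\langle\nabla A(\zeta'),\zeta-\zeta'\rangle=D(\theta'\|\theta).\qquad\square$$

### 2.2 Gradient Steps on the Components

A *lift* of the components is $Z=(m_k,Y_k)_k$ with $Y_k\in\mathbb R^{d\times d}$ and $Y_kY_k^\top=\Sigma_k$. We use the Euclidean norm $\|Z\|^2=\sum_k\pi_k(|m_k|^2+\|Y_k\|_F^2)$. By [BJL19], the distance from any lift of $\theta$ to the nearest lift of $\theta'$ is
$$\mathsf d(\theta,\theta')=\Big(\sum_k\pi_k\mathrm W_2^2(g_k,g_k')\Big)^{1/2}.$$

Call a loss $\mathcal L$ of the components *admissible* if $Z\mapsto\frac12\|Z\|^2-\mathcal L$ is finite and convex on the whole space of lifts. Choose, in a Borel way, a subgradient $(c_k,B_k\Sigma_k^{1/2})_k$ of this function at the lift $Y_k=\Sigma_k^{1/2}$.

The function is invariant under $Y_k\mapsto Y_kO$ for orthogonal $O$. This has two consequences. First, $\Xi(Z)=(c_k,B_kY_k)_k$ is a subgradient at every lift $Z$. Second, the subgradient inequality shows that $\mathrm{tr}(Y_k^\top B_k^\top Y_kO)$ is maximal at $O=I$, so $B_k$ is symmetric positive semidefinite.

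Put $S_k(x)=c_k+B_k(x-m_k)$. For $\eta\in(0,1)$, the *outer step* $\tilde\theta=U(\theta)$ is
$$\tilde w=(1-\eta)w+\eta\pi,\qquad\tilde g_k=\big((1-\eta)\,\mathrm{id}+\eta S_k\big)_\#\,g_k.$$
On lifts it is the gradient step $\tilde Z=Z-\eta\nabla\mathcal L$, where $\nabla\mathcal L:=Z-\Xi(Z)$.

**Lemma 2.2.** For every Borel $\phi\ge0$, we have $\int\phi(U\theta)\,d\theta\le(1-\eta)^{-3p}\int\phi(\theta)\,d\theta$.

*Proof.* Recall the polar formula $dY\propto\det(\Sigma)^{-1/2}d\Sigma\,dO$ for $Y=\Sigma^{1/2}O$. It shows that $d\theta$ is, up to a constant, the image of
$$\prod_kw_k^{p_1}|\det Y_k|\;dw\,dZ,$$
where $dw$ is omitted for fixed weights.

Subgradients are monotone, so $(w,Z)\mapsto(\tilde w,\tilde Z)$ multiplies all distances by at least $1-\eta$. Taking preimages therefore multiplies Lebesgue measure by at most one factor $(1-\eta)^{-1}$ per dimension. For the density, we have $\tilde w_k\ge(1-\eta)w_k$, and $|\det\tilde Y_k|\ge(1-\eta)^d|\det Y_k|$ because $B_k\succeq0$. The exponents add up to at most $p+K(d^2+2d)\le3p$. $\square$

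### 2.3 The Transported Warm-Start Method

> **Algorithm 1: Transported Warm-Start Flow**
>
> **Input:** $X_0$, $\theta_0$, an admissible loss, $\beta,\eta\in(0,1)$, and an integer $J\ge1$.
>
> For $t=1,\dots,T$, with $w_k,\gamma_k,S_k$ taken at $\theta_{t-1}$:
>
> 1. Set $\tilde\theta_t=U(\theta_{t-1})$.
> 2. Independently for each point $x$, draw a label $k$ with probability $\gamma_k(x)$, and move $x$ to $(1-\eta)x+\eta S_k(x)$.
> 3. *(Learned weights only.)* With probability $(1-\tilde w_k/w_k)_+$, draw $l$ with probability proportional to $(\tilde w_l-w_l)_+$, and move this point further by the optimal map from $\tilde g_k$ to $\tilde g_l$.
> 4. Call the new cloud $X_t$. Obtain $\theta_t$ by $J$ steps of $F_\beta(\cdot,X_t)$ from $\tilde\theta_t$.

The cost of an iteration is linear in $n$. To relate line 2 to backpropagation, take fixed weights and a differentiable loss. Differentiating $\mathcal L(F_\beta(\theta,X))$ in $x_i$ with the responsibilities held constant gives $\frac hn\sum_k\gamma_k(x_i)(x_i-S_k(x_i))$. On average, line 2 is thus a gradient step through the M-step alone, with up-to-date responsibilities.

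We use only one property of lines 2 and 3, which is immediate from their definition:
$$\text{they carry the law }\mu(\theta)^{\otimes n}\text{ to the law }\mu(U\theta)^{\otimes n}.\tag{2}$$
We never assume that the actual data have this law.

With fixed weights there is also a deterministic way to obtain (2). For $s\in[0,\eta]$, the Gaussian $((1-s)\,\mathrm{id}+sS_k)_\#g_k$ solves the continuity equation with an affine velocity $v_{k,s}$. The mixture then solves it with velocity $\sum_k\gamma_{k,s}v_{k,s}$, which is smooth and grows at most linearly. Moving the points along this field satisfies (2), so our convergence results cover this version too.

### 2.4 A Likelihood Budget

Suppose that $(X_0,\theta_0)$ has a density $f$ on $\mathbb R^{nd}\times\Theta$. Define
$$\kappa=\frac1n\log f(X_0,\theta_0)-\ell(\theta_0,X_0),\qquad M(\theta)=\max\Big(1,\ \max_k\int|x|^2dg_k\Big).$$
Let $G_t=\ell(\theta_t,X_t)-\ell(\tilde\theta_t,X_t)\ge0$ be the likelihood gained by EM at iteration $t$.

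**Theorem 2.3.** Let $\lambda=J\log\frac1{1-\beta}+3\log\frac1{1-\eta}$. For every admissible loss, every $T\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sum_{t=1}^TG_t\le\kappa+\frac pn\Big(\lambda T+2\log\big(2M(\theta_T)\big)\Big)+\frac{\log(1/\delta)}n.$$

*Proof.* Consider the measure
$$\mathsf m(dX,d\theta)=e^{n\ell(\theta,X)}\,dX\,d\theta=\mu(\theta)^{\otimes n}(dX)\,d\theta,$$
and let $\phi\ge0$ be Borel. If $X^+$ denotes the moved cloud, then (2) and Lemma 2.2 give
$$\int\mathbb E\,\phi(X^+,U\theta)\,d\mathsf m=\iint\phi(X,U\theta)\,\mu(U\theta)^{\otimes n}(dX)\,d\theta\le(1-\eta)^{-3p}\int\phi\,d\mathsf m.\tag{3}$$
For a damped step $\theta'=F_\beta(\theta,X)$, we change variables at fixed $X$ using Lemma 2.1:
$$\int e^{n(\ell(\theta',X)-\ell(\theta,X))}\phi(X,\theta')\,d\mathsf m=\iint e^{n\ell(\theta',X)}\phi(X,\theta')\,d\theta\,dX\le(1-\beta)^{-p}\int\phi\,d\mathsf m.\tag{4}$$

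Each coordinate of $\theta$ is at most $M(\theta)$ in absolute value, so $\{M\le s\}$ has volume at most $(2s)^p$. Hence $q=(2M)^{-2p}$ satisfies
$$\int q\,d\mathsf m=\int q\,d\theta\le4^{-p}\,2p\int_1^\infty s^{-2p-1}(2s)^p\,ds=2^{1-p}\le1.$$
Apply (3) and (4) backwards along the run, starting from $\phi=q$. This yields
$$\int\mathbb E\Big[e^{n\sum_tG_t}\,q(\theta_T)\ \Big|\ X_0=X,\ \theta_0=\theta\Big]\,\mathsf m(dX,d\theta)\le e^{p\lambda T}.$$
On $\{f>0\}$ we have $e^{-n\kappa}f=e^{n\ell}$. Therefore $\mathbb E\big[e^{n(\sum_tG_t-\kappa)}q(\theta_T)\big]\le e^{p\lambda T}$, and Markov's inequality concludes. $\square$

The quantity $\kappa$ measures the defect of the initial fit. Suppose that $\theta_0$ has conditional density at most $L^p$ given $X_0$. Any estimator has this property once it is blurred at scale $1/L$.

- If $X_0$ is an i.i.d. sample from any density $\rho$, then $\kappa\le\frac1n\sum_i\log\frac{\rho(x_i)}{\mu(\theta_0)(x_i)}+\frac pn\log L$.
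- If $X_0$ is an arbitrary cloud perturbed by independent $\mathcal N(0,\varepsilon^2I)$ noise, then $\kappa\le d\log\frac1\varepsilon-\ell(\theta_0,X_0)+\frac pn\log L$.

## 3 Minimisation of EM–$\mathrm{MW}_2^2$

### 3.1 Reminders on GMM-OT

Let $\nu=\sum_{k\le K}\pi_k\nu_k$ be the target, and let $\sigma^2$ be the largest eigenvalue of its covariances. The Gaussians $\nu_k$ need not be distinct, so targets with fewer than $K$ components are included. By [DD20, Proposition 4],
$$\mathrm{MW}_2^2(\mu(\theta),\nu)=\min_P\sum_{k,l}P_{kl}\,\mathrm W_2^2(g_k,\nu_l),$$
where $P$ ranges over the couplings of $w$ and $\pi$. We set
$$\Delta(\theta)^2=\min_\tau\sum_k\pi_k\mathrm W_2^2(g_k,\nu_{\tau(k)}),\qquad\mathcal R(\theta)=\frac{\Delta(\theta)^2}{\sigma^2}+\big|\sqrt w-\sqrt\pi\big|^2,$$
where $\tau$ ranges over the permutations preserving $\pi$.

With fixed uniform weights, $\Delta=\mathrm{MW}_2$ by Birkhoff's theorem. In general, if $\mathcal R(\theta)\le\omega$, the triangle inequality through $\sum_k\pi_kg_k$ gives
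$$\mathrm{MW}_2(\mu(\theta),\nu)\le\sigma\,\mathcal R(\theta)^{1/2}+\Big(2\sigma+\max_{k,l}\mathrm W_2(\nu_k,\nu_l)\Big)\mathcal R(\theta)^{1/4}.$$
The second term is absent for fixed weights.

The function $\Delta$ is the distance from $Z$ to a compact set of lifts. Hence $\frac12\Delta^2$ is admissible, and we take a nearest point as subgradient. Then $S_k$ is the optimal map from $g_k$ to $\nu_{\tau(k)}$, and
$$\Delta(U\theta)\le(1-\eta)\Delta(\theta).\tag{5}$$

### 3.2 Global Convergence

Line 1 pulls the parameters towards the target whatever the data are. A meaningful guarantee must therefore also show that the data agree with these parameters. Let $\hat\theta_t=F(\tilde\theta_t,X_t)$ be the output of an ordinary, undamped EM step, with masses $\Gamma_k$ and components $\hat g_k$. We define the error
$$\mathcal E_t=\mathcal R(\theta_t)+\begin{cases}\mathcal R(\hat\theta_t)&\text{with learned weights,}\\[4pt] \dfrac{\omega}{\sigma^2}\displaystyle\sum_k\frac{\Gamma_k^2}{\pi_k}\,\mathrm W_2^2(\hat g_k,\tilde g_k)&\text{with fixed weights.}\end{cases}$$
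With fixed weights, the second term discounts components that explain almost no data. With learned weights, every component and every cluster mass is controlled.

**Theorem 3.1.** Run Algorithm 1 on the loss $\frac12\Delta^2$, with learned or fixed weights. There is a constant $C$, depending only on $\beta,\eta,J$, such that the following holds for all $n,d,K$, every target $\nu$, every initial density $f$, every $T\ge1$ and every $\delta\in(0,1)$. Put
$$r_0=\log\Big(1+\frac{\Delta(\theta_0)}{\sigma\sqrt\omega}\Big),\qquad \mathcal B_T=\kappa_++\frac pn\big(T+r_0+\log M(\nu)\big)+\frac{\log(1/\delta)}n.$$
With probability at least $1-\delta$,
$$\sum_{t=1}^T\min(\mathcal E_t,\omega)\le C\,(1+r_0+\mathcal B_T),\tag{6}$$
$$\min(\mathcal R(\theta_T),\omega)\le2e^{-\eta T}\mathcal R(\theta_0)+C\,\mathcal B_T.\tag{7}$$
In particular, for Lebesgue-almost every $(X_0,\theta_0)$, almost surely,
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\min(\mathcal E_t,\omega)\le C\,\frac{Kd^2}n.\tag{8}$$

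The proof is in Section A.1. For $\varepsilon<\omega$, (6) shows that $\mathcal E_t\le\varepsilon$ at all but a fraction $O((1/T+Kd^2/n)/\varepsilon)$ of the iterations, however poor the initial fit.

If the initial fit is good, with $\kappa=O(p\log n/n)$, then (7) gives error $O(p\log n/n)$ after $O(\log n)$ iterations. This requires a good likelihood only, and no accurate estimate of any parameter.

### 3.3 Local Optima of the Existing Gradient Methods

In this subsection the weights are fixed, $\mathcal L(\theta)=\mathrm{MW}_2^2(\mu(\theta),\nu)$, and $\nabla\mathcal L$ is the ordinary gradient in $\theta$. Let $\theta^{(J)}$ be the result of $J$ steps of $F(\cdot,X)$ from $\theta_0$. The methods of [Boï+25] are the following.

- AD descends along the gradient of $X\mapsto\mathcal L(\theta^{(J)})$.
- AI descends along $\partial_XF^\top(I-\partial_\theta F^\top)^{-1}\nabla\mathcal L$, evaluated at $\theta^{(J)}$.
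- OS descends along $\partial_XF(\theta^{(J-1)},X)^\top\nabla\mathcal L(\theta^{(J)})$.
- Warm-Start alternates $\theta\leftarrow F(\theta,X)$ and $X\leftarrow X-\eta\,\partial_XF(\theta,X)^\top\nabla\mathcal L(\theta)$.

**Theorem 3.2.** Let $d=1$, $K=2$, $\pi=(\frac12,\frac12)$ and $\nu=\frac12\mathcal N(0,1)+\frac12\mathcal N(1,1)$. For every sufficiently large $n$:

1. There is a smooth local branch $\theta^*(X)$ of fixed points of EM, on which $\partial_\theta F$ has spectral radius less than one, such that $\mathcal L\circ\theta^*$ has a strict local minimum of value greater than $0.4$.
2. For $J$ large enough and then a small enough step size, each of the four methods converges to a loss greater than $0.4$ from a non-empty open set of initial conditions $(X_0,\theta_0)$.

The proof is in Section A.2. In these traps, a wide component draws half of its mass from the points of a narrow cluster. Widening that cluster would hand it more mass and displace it, and the derivative of the responsibilities blocks the move. The traps are therefore created by the EM layer, and they satisfy the non-degeneracy assumption of [Boï+25].

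## 4 Further Applications of the Likelihood Budget

### 4.1 Infinite Samples

Replace the cloud by a law $\rho_t$, and averages by integrals.

**Proposition 4.1.** For every target and every $(\rho_0,\theta_0)$ with $\mathrm{KL}(\rho_0\|\mu(\theta_0))<\infty$, the flow of $\frac12\Delta^2$ satisfies $\mathcal E_t\to0$, and $\mathrm{KL}(\rho_t\|\mu(\theta_t))$ is non-increasing.

*Proof.* A finite divergence implies finite second moments, so the likelihood inequality of Lemma 2.1 still holds. By (2) and the data-processing inequality, lines 1–3 do not increase the divergence. Line 4 decreases it by $G_t$. Hence $\sum_tG_t<\infty$, and the deterministic bound (14) below concludes. $\square$

### 4.2 Barycentres and Other Losses

Take fixed weights. For any GMM $\nu'$, the function $\frac12\mathrm{MW}_2^2(\mu(\theta),\nu')$ is a minimum of functions of the form $\frac12\|Z\|^2$ plus an affine term, so it is admissible. Convex combinations of admissible losses are admissible, which covers the barycentre energy of [Boï+25]. So is any function of the means with Lipschitz gradient, after rescaling.

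**Proposition 4.2.** Let $\mathcal L$ be admissible and bounded below, and let $\bar\sigma^2$ be the largest covariance eigenvalue met during the run. Then
$$\sum_{t=0}^{T-1}\|\nabla\mathcal L(\theta_t)\|^2\le\frac2\eta\big(\mathcal L(\theta_0)-\inf\mathcal L\big)+\frac{2Jh\bar\sigma^2}{\eta^2}\sum_{t=1}^TG_t.$$

By Theorem 2.3, on bounded runs the squared gradient *in parameter space* and the EM gain both average to $O(1/T+Kd^2/n)$.

*Proof.* We use Talagrand's inequality [Tal96]: for $g=\mathcal N(m,\Sigma)$ and any law $\rho$,
$$\mathrm W_2^2(\rho,g)\le2\|\Sigma\|_{\mathrm{op}}\,\mathrm{KL}(\rho\|g).\tag{9}$$
We also use
$$\langle v,u-\eta v\rangle+\tfrac12\|u-\eta v\|^2\le-\tfrac\eta2\|v\|^2+\tfrac1{2\eta}\|u\|^2,\tag{10}$$
which becomes an identity when the factor $\frac12$ on the left is raised to $\frac1{2\eta}$.

Choose lifts with $Z_t=Z_{t-1}-\eta v+u$, where $v=\nabla\mathcal L(\theta_{t-1})$ and $\|u\|=\mathsf d(\tilde\theta_t,\theta_t)$. By (9) and Lemma 2.1, $\|u\|^2\le2Jh\bar\sigma^2G_t$. By admissibility, $\mathcal L(\theta_t)-\mathcal L(\theta_{t-1})$ is at most the left side of (10). Sum over $t$. $\square$

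### 4.3 Competing With Any Estimator

An approximate fixed point of EM need not have the best likelihood. Restarts repair this without destroying convergence.

Fix $\bar M\ge M(\nu)$, $L\ge1$ and $\varepsilon\in(0,1]$. After line 4, let an arbitrary procedure look at $(t,X_t,\theta_t)$ and propose $\theta_t^\circ$, with $M(\theta_t^\circ)\le\bar M$ and conditional density at most $L^p$. Call $t$ *beaten* if $\ell(\theta_t^\circ,X_t)\ge\ell(\theta_t,X_t)+\varepsilon$. If $t$ is beaten and $M(\theta_t)\le4\bar M$, start the next iteration from $\theta_t^\circ$.

**Proposition 4.3.** In the setting of Theorem 3.1 with these restarts, with probability at least $1-\delta$,
$$\sum_{t=1}^T\Big(\min(\mathcal E_t,\omega)+\omega\,\mathbf 1_{\{t\text{ beaten}\}}\Big)\le\frac{C'}\varepsilon\,(1+r_0+\mathcal B_T).$$
Here $C'$ depends on $\beta,\eta,J$, and polylogarithmically on $\bar M$, $L$ and $1/(\sigma^2\omega)$.

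The proof is in Section A.3. For large $n$ and $T$, most iterates are thus close to the target and have a likelihood no more than $\varepsilon$ below that of the proposal. The proposal may be a blurred global maximiser of the likelihood over a compact set.

## Conclusion and Outlook

Exact differentiation of EM creates local minima that the loss does not have in parameter space. Transporting the mixture together with the data removes them, up to an error of order $Kd^2/n$, for arbitrary data and targets.

We do not know when the error of Algorithm 1 tends exactly to zero at finite $n$. Our results also concern freely moving points, and do not cover data constrained to be the output of a network. Finally, the learned-weights case of Lemma 2.1 uses only that the complete data form an exponential family, so the same approach may apply to other latent-variable models.

## References

- [AM22] M. Arbel, J. Mairal. Non-convex bilevel games with critical point selection maps. *NeurIPS*, 2022.
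- [BJL19] R. Bhatia, T. Jain, Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37, 2019.
- [Boï+25] S. Boïté, E. Tanguy, J. Delon, A. Desolneux, R. Flamary. Differentiable Expectation-Maximisation and applications to Gaussian mixture model optimal transport. arXiv:2509.02109.
- [Bol+25] J. Bolte, Q.-T. Le, E. Pauwels, S. Vaiter. Bilevel gradient methods and the Morse parametric qualification condition. arXiv:2502.09074.
- [CG00] S. Chen, R. Gopinath. Gaussianization. *NeurIPS*, 2000.
- [CM09] O. Cappé, E. Moulines. On-line expectation-maximization algorithm for latent data models. *J. R. Stat. Soc. B* 71, 2009.
- [DD20] J. Delon, A. Desolneux. A Wasserstein-type distance in the space of Gaussian mixture models. *SIAM J. Imaging Sci.* 13, 2020.
- [DLR77] A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39, 1977.
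- [Grü07] P. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.
- [Jin+16] C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.
- [KKS21] F. Kunstner, R. Kumar, M. Schmidt. Homeomorphic-invariance of EM. *AISTATS*, 2021.
- [Lam+22] M. Lambert, S. Chewi, F. Bach, S. Bonnabel, P. Rigollet. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.
- [PKD07] F. Pitié, A. Kokaram, R. Dahyot. Automated colour grading using colour distribution transfer. *Comput. Vis. Image Underst.* 107, 2007.
- [Ran01] A. Rantzer. A dual to Lyapunov's stability theorem. *Systems Control Lett.* 42, 2001.
- [Rap+24] G. Rapakoulias et al. Go with the flow: fast diffusion for Gaussian mixture models. arXiv:2412.09059.
- [Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.
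- [Uni26] Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.
- [WZ21] Y. Wu, H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.* 4, 2021.
- [XHM16] J. Xu, D. Hsu, A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*, 2016.

## A Supplementary Material

### A.1 Proof of Theorem 3.1

We first compare a damped step with a full one. For $x\ge0$ and $b\in(0,1)$,
$$\big|\sqrt{1-b+bx}-1\big|=\frac{b\,|x-1|}{1+\sqrt{1-b+bx}}\ge\frac b2\,\big|\sqrt x-1\big|.\tag{11}$$

**Lemma A.1.** Let $g=\mathcal N(m,\Sigma)$, $\hat g$ and $g'$ be Gaussians with $\mathsf t(g')=(1-b)\mathsf t(g)+b\,\mathsf t(\hat g)$. Then
$$b^2\,\mathrm W_2^2(\hat g,g)\le10\,\|\Sigma\|_{\mathrm{op}}\,\mathrm{KL}(g'\|g).$$

*Proof.* After an affine change of variables, which costs the factor $\|\Sigma\|_{\mathrm{op}}$, we may take $g=\mathcal N(0,I)$ and $\hat g=\mathcal N(a,V)$. Then $\mathrm W_2^2(\hat g,g)=|a|^2+\|V^{1/2}-I\|_F^2$.

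Put $V_b=(1-b)I+bV$. The Gaussian $g'$ has mean $ba$, so $2\,\mathrm{KL}(g'\|g)\ge b^2|a|^2$. Its covariance is $V_b+b(1-b)aa^\top$. Since $V_b\succeq(1-b)I$, the log-determinant of this covariance is at most $\log\det V_b+b|a|^2$. Therefore
$$2\,\mathrm{KL}(g'\|g)\ge\mathrm{tr}(V_b-I)-\log\det V_b\ge\|V_b^{1/2}-I\|_F^2\ge\tfrac{b^2}4\|V^{1/2}-I\|_F^2,$$
by $x-1-\log x\ge(\sqrt x-1)^2$ and (11). Combining the two lower bounds gives the claim. $\square$

Below, $C$ depends only on $\beta,\eta,J$, and $\mathcal G=\sum_{t\le T}G_t$. By Lemma 2.1, the divergences $D$ of the $J$ damped steps of iteration $t$ sum to at most $hG_t\le G_t$. Steps 1–4 are deterministic.

**Step 1: the components.** Put $y=\Delta/(\sigma\sqrt\omega)$ and $r=\log(1+y)$. Each $g_k$ is within $\mathrm W_2$-distance $\sigma y$ of a target component, so
$$\|\Sigma_k\|_{\mathrm{op}}\le\sigma^2(1+y)^2,\qquad M(\theta)\le M(\nu)(1+y)^2.\tag{12}$$

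Line 1 makes the weights at least $\eta\pi$, and a damped step multiplies them by at least $1-\beta$. All weights met in line 4 are thus at least $\alpha\pi$, where $\alpha=\eta(1-\beta)^J$. For one damped step, (9) and (12) give
$$\mathsf d(\theta',\theta)\le\sigma(1+y)\sqrt{2D(\theta'\|\theta)/\alpha},$$
so $r$ increases by at most $\sqrt{2D(\theta'\|\theta)/(\alpha\omega)}$. Set $u_t=\sqrt{2JG_t/(\alpha\omega)}$. By (5) and Cauchy–Schwarz,
$$1+y_t\le\big(1+(1-\eta)y_{t-1}\big)\,e^{u_t}.\tag{13}$$

With $v=y/(1+y)$, this implies $r_t\le r_{t-1}-\eta v_{t-1}+u_t$. Let $\psi(r)=r-1+e^{-r}$. On $[0,\infty)$ we have $\psi'=v\ge0$, $\psi''\le1$ and $v^2/2\le\psi\le r$. Taylor's formula and (10) give
$$\psi(r_t)\le\psi(r_{t-1})-\tfrac\eta2v_{t-1}^2+\tfrac1{2\eta}u_t^2.$$
Summing yields $\sum_{t=0}^Tv_t^2\le2r_0/\eta+\eta^{-2}\sum_tu_t^2$. Since $\min(y,1)\le2v$,
$$\sum_{t=0}^T\min\big(\Delta(\theta_t)^2/\sigma^2,\ \omega\big)\le C(r_0+\mathcal G).$$

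**Step 2: the weights.** Let $H_t=|\sqrt{w_t}-\sqrt\pi|$. The function $w\mapsto|\sqrt w-\sqrt\pi|^2$ is convex, and $|\sqrt{w'}-\sqrt w|^2\le\mathrm{KL}(w'\|w)$. Hence
$$H_t\le\sqrt{1-\eta}\,H_{t-1}+\sqrt{JG_t}.$$
Since $H_0^2\le2$, we get $\sum_{t=0}^TH_t^2\le C(1+\mathcal G)$.

**Step 3: the undamped step.** Let $\mathcal E_t'$ be the second term of $\mathcal E_t$. We claim that
$$\min(\mathcal E_t',\omega)\le C\big(\min(\mathcal R(\theta_{t-1}),\omega)+G_t\big).$$
This is trivial unless $\mathcal R(\theta_{t-1})\le\omega$ and $G_t\le\alpha\beta^2\omega/16$, which we now assume.

We have $\mathcal R(\tilde\theta_t)\le\mathcal R(\theta_{t-1})\le\omega$, so by (12) the covariances of $\tilde\theta_t$ have norm at most $4\sigma^2$. Let $w'$ and $b_k$ refer to the first damped step from $\tilde\theta_t$. Lemma A.1 gives
$$\sum_kw_k'\,b_k^2\,\mathrm W_2^2(\hat g_k,\tilde g_k)\le40\,\sigma^2hG_t.$$
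With fixed weights, $w_k'b_k^2=h\beta\omega\,\Gamma_k^2/\pi_k$, so $\mathcal E_t'\le40G_t/\beta$.

With learned weights, (11) gives
$$\big|\sqrt\Gamma-\sqrt{\tilde w}\big|\le\tfrac2\beta\big|\sqrt{w'}-\sqrt{\tilde w}\big|\le\tfrac2\beta\sqrt{G_t}\le\tfrac12\sqrt{\alpha\omega}.$$
Thus $\Gamma_k\ge\tilde w_k/4$, and $b_k\ge\beta/4$ by (1). It follows that $\mathsf d(\hat\theta_t,\tilde\theta_t)^2\le C\sigma^2G_t$, and so $\mathcal E_t'\le2\mathcal R(\theta_{t-1})+CG_t$. This proves the claim.

Together, Steps 1–3 give
$$\sum_{t=1}^T\min(\mathcal E_t,\omega)\le C(1+r_0+\mathcal G).\tag{14}$$

**Step 4: the last iterate.** If some $u_t$ exceeds $\eta/2$, then $\omega\le C\mathcal G$. Otherwise (13) gives $y_t\le e^{-\eta/2}y_{t-1}+2u_t$ for all $t$, and we iterate this recursion and that of Step 2. In both cases,
$$\min(\mathcal R(\theta_T),\omega)\le2e^{-\eta T}\mathcal R(\theta_0)+C\mathcal G.\tag{15}$$

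**Step 5: conclusion.** If $p/n>\omega$, then $\mathcal B_T\ge T\omega$ and (6), (7) are trivial. Assume $p/n\le\omega$. By (13),
$$r_T\le r_0+\sum_tu_t\le r_0+C\sqrt{T\mathcal G/\omega}.$$
By (12), $\log M(\theta_T)\le\log M(\nu)+2r_T$. On the event of Theorem 2.3 we therefore have
$$\mathcal G\le C\mathcal B_T+C\frac pn\sqrt{T\mathcal G/\omega}\le C\mathcal B_T+C\sqrt{\mathcal B_T\,\mathcal G}.$$
Hence $\mathcal G\le C\mathcal B_T$, and (14), (15) give (6), (7).

For (8), choose $f$ positive everywhere and $\delta=T^{-2}$, then apply the Borel–Cantelli lemma and Fubini's theorem. $\square$

### A.2 Proof of Theorem 3.2

Write the components as $\mathcal N(a,s^2)$ and $\mathcal N(b,v^2)$. Near $(a,s,b,v)=(0,1,1,0)$, the identity matching costs about $\frac12$ and the other one about $\frac32$. So
$$\mathcal L=\tfrac12\big[a^2+(s-1)^2+(b-1)^2+(v-1)^2\big].$$
Along a branch $\theta^*(X)$ of attracting fixed points, define the fields
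$$V_{\mathrm{AI}}=\partial_XF^\top(I-\partial_\theta F^\top)^{-1}\nabla\mathcal L=\nabla(\mathcal L\circ\theta^*),\qquad V_{\mathrm{OS}}=\partial_XF^\top\nabla\mathcal L.$$
Neither depends on the coordinates used for $\theta$. We construct for each a *stable zero*, meaning a zero at which all eigenvalues of the Jacobian have positive real part.

**Step 1: datasets with three atoms.** Write $n=j+2N$ with $j\in\{1,2\}$, and put $\varepsilon=j/(2N)$. Place $j$ points at $u$ and $N$ points at each of $c\pm\varepsilon\tau$, where $\xi=(\tau,u,c)$ is near $\xi_0=(1,-1,1)$. Up to normalisation, the empirical measure is
$$\varepsilon\delta_u+\tfrac12(\delta_{c-\varepsilon\tau}+\delta_{c+\varepsilon\tau}),$$
and we treat $\varepsilon$ as a continuous parameter.

Rescale by $b=c+\varepsilon\tau\bar b$ and $v=\varepsilon\tau\bar v$, with $\bar\theta=(a,s,\bar b,\bar v)$ near $\bar\theta_0=(0,1,0,1)$. At $x=c+\varepsilon\tau y$,
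$$\gamma_1(x)=\frac{\varepsilon\varrho(y)}{1+\varepsilon\varrho(y)},\qquad\varrho(y)=\frac{\tau\bar v}s\exp\Big(\frac{(y-\bar b)^2}{2\bar v^2}-\frac{(x-a)^2}{2s^2}\Big).$$
Near $x=-1$, the responsibility $\gamma_2$ and all its derivatives vanish to infinite order as $\varepsilon\to0$. The rescaled EM map therefore extends smoothly to $\varepsilon=0$, where it equals
$$\bar F=\Big(\frac{u+zc}{1+z},\ \frac{\sqrt z\,(c-u)}{1+z},\ 0,\ 1\Big),\qquad z=\frac{\varrho(1)+\varrho(-1)}2.$$

At $(\bar\theta_0,\xi_0)$ we find $z=1$, $\bar F=\bar\theta_0$ and $dz=d\tau+da-dc$. Hence
$$d\bar F=\big(\tfrac12(da+d\tau+du),\ \tfrac12(dc-du),\ 0,\ 0\big).\tag{16}$$
In particular $\partial_{\bar\theta}\bar F=\mathrm{diag}(\frac12,0,0,0)$. The implicit function theorem gives a smooth attracting fixed point $\bar\theta^*(\xi,\varepsilon)$. For fixed $\varepsilon>0$, it extends to all nearby $X\in\mathbb R^n$. At $\varepsilon=0$ and $\xi=\xi_0$, the Jacobian of $\xi\mapsto(a^*,s^*,b^*)$ is
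$$Q=\begin{pmatrix}1&1&0\\0&-\frac12&\frac12\\0&0&1\end{pmatrix}.$$

**Step 2: moving the atoms.** By permutation symmetry, both fields are tangent to the space of three-atom datasets. Pairing them with tangent vectors gives two 1-forms in $\xi$. We claim that both extend smoothly to $\varepsilon=0$.

This is clear for AI. For OS, one differentiates with $b$ and $v$ frozen, which introduces
$$d\bar b=-\frac{dc}{\varepsilon\tau}-\frac{\bar b\,d\tau}\tau,\qquad d\bar v=-\frac{\bar v\,d\tau}\tau.$$
The factor $1/\varepsilon$ multiplies $\partial_{\bar b}\bar F$. This derivative vanishes on the branch at $\varepsilon=0$, because there $\bar b^*=0$ and $\bar F$ is even in $\bar b$. The quotient is thus smooth.

At $\varepsilon=0$, each form has coefficient vector $P(\xi)^\top(a^*,s^*-1,c-1)^\top$ for a smooth matrix $P(\xi)$. It vanishes at $\xi_0$, with Jacobian $P^\top Q$, where $P=P(\xi_0)$. For AI, $P=Q$. For OS, (16) gives
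$$P=\begin{pmatrix}\frac12&\frac12&*\\0&-\frac12&*\\0&0&1\end{pmatrix}.$$
In both cases $P$ and $Q$ are upper triangular with $P_{ii}Q_{ii}>0$. The leading principal minors $\delta_1,\delta_2,\delta_3$ of $P^\top Q$ are therefore positive. In particular, each form has a zero $\xi_\varepsilon=\xi_0+O(\varepsilon)$, smooth in $\varepsilon$, at which $\mathcal L=\frac12+O(\varepsilon)$.

The Euclidean metric on three-atom datasets is $2N(\varepsilon^2d\tau^2+\varepsilon\,du^2+dc^2)$. At $\xi_\varepsilon$, the Jacobian of the restricted field is thus a positive multiple of
$$\mathrm{diag}(\varepsilon^{-2},\varepsilon^{-1},1)\,\big(P^\top Q+O(\varepsilon)\big).$$
The elementary symmetric functions of the eigenvalues of this matrix are $e_1\sim\delta_1\varepsilon^{-2}$, $e_2\sim\delta_2\varepsilon^{-3}$ and $e_3\sim\delta_3\varepsilon^{-3}$. For small $\varepsilon$ they are positive and $e_1e_2>e_3$. By the Routh–Hurwitz criterion, the three eigenvalues have positive real part.

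**Step 3: splitting the atoms.** Each field has the form $\partial_XF^\top\lambda$ for a covector $\lambda$. Differentiating the weighted means and variances gives $V(X)_i=\phi'(x_i)/(2N)$, where $\phi=\gamma_1q_1+\gamma_2q_2$ and
$$q_1=\frac1{\Gamma_1}\Big[\lambda_a(x-a)+\lambda_s\frac{(x-a)^2-s^2}{2s}\Big],\qquad q_2=\frac1{\Gamma_2}\Big[\lambda_{\bar b}(y-\bar b)+\lambda_{\bar v}\frac{(y-\bar b)^2-\bar v^2}{2\bar v}\Big].$$
Here the rescaling is frozen at $\xi_\varepsilon$, and $\Gamma_k=\frac1{2N}\sum_i\gamma_k(x_i)$.

The function $\phi$ depends smoothly and symmetrically on the points of each atom. A perturbation of these points with zero sum leaves $\phi$ unchanged to first order. It is therefore an eigenvector of the Jacobian, with eigenvalue $\phi''/(2N)$ evaluated at that atom. These perturbations and the directions of Step 2 span $\mathbb R^n$. It remains to show that $\phi''>0$ at the three atoms.

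In rescaled coordinates,
$$\nabla\mathcal L=\big(a,\ s-1,\ \varepsilon\tau(b-1),\ \varepsilon\tau(v-1)\big)=\varepsilon\,(*,*,0,-1)+O(\varepsilon^2),$$
where the stars are constants. Since $\partial_{\bar\theta}\bar F=\mathrm{diag}(\frac12,0,0,0)+O(\varepsilon)$, the covector $\lambda$ has the same form for both fields. Also $\Gamma_1\sim2\varepsilon$ and $\Gamma_2\to1$. So $q_1$ converges to a polynomial $q$ of degree at most two, with mean zero under $\mathcal N(0,1)$.

Near $-1$, we have $\phi\to q$ in $C^2$. The condition $\phi'(u)=0$ forces $q(x)=\chi\,((x+1)^2-2)$ for some constant $\chi$. Near the other two atoms,
$$\varepsilon^{-1}\phi(c+\varepsilon\tau y)\longrightarrow2\chi\,e^{(y^2-1)/2}-\frac{y^2-1}2\quad\text{in }C^2_{\mathrm{loc}}.$$
The derivative of this limit must vanish at $y=\pm1$, so $\chi=\frac12$. Its second derivative at $y=\pm1$ is then $1$, and also $q''=1$. Both zeros are therefore stable for small $\varepsilon$, that is, for large $n$.

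**Step 4: the algorithms.** The Jacobian of $V_{\mathrm{AI}}$ is the Hessian of $\mathcal L\circ\theta^*$, which proves the first assertion.

Near either zero, $F$ extends holomorphically and is a contraction in $\theta$ for a suitable norm. So $\theta^{(J)}\to\theta^*(X)$ together with all derivatives in $X$, uniformly for nearby $(X,\theta_0)$. The AD and AI fields converge in $C^1$ to $V_{\mathrm{AI}}$, and the OS field converges to $V_{\mathrm{OS}}$. Stable zeros persist under small $C^1$ perturbations, and they attract descent with a small step. This settles AD, AI and OS.

The Warm-Start map fixes $(\theta^*(X),X)$ when $V_{\mathrm{OS}}(X)=0$. In the coordinates $(\theta-\theta^*(X),X)$, its Jacobian there is
$$\begin{pmatrix}\partial_\theta F+O(\eta)&O(\eta)\\O(\eta)&I-\eta\,\partial_XV_{\mathrm{OS}}\end{pmatrix}.$$
As $\eta\to0$, its eigenvalues either tend to those of $\partial_\theta F$, or equal $1-\eta z+o(\eta)$ with $z$ an eigenvalue of $\partial_XV_{\mathrm{OS}}$. All lie in the open unit disc for small $\eta$, so this fixed point is attracting. $\square$

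### A.3 Proof of Proposition 4.3

Count the likelihood gained by accepted restarts as part of $\mathcal G$. The restart step satisfies the analogue of (4) with constant $1+(8\bar ML)^p$. Indeed, rejections contribute at most $\int\phi\,d\mathsf m$, and acceptances contribute at most
$$\int dX\int_{M(\theta)\le4\bar M}d\theta\int L^p\,e^{n\ell(\theta^\circ,X)}\phi(X,\theta^\circ)\,d\theta^\circ\le(8\bar ML)^p\int\phi\,d\mathsf m.$$
Theorem 2.3 therefore holds with $\lambda$ increased by $\log(16\bar ML)$.

After a restart, $r\le\bar r:=\log\big(1+2\sqrt{\bar M/(\sigma^2\omega)}\big)$. The final value of $r$ is thus at most $\max(r_0,\bar r)+\sum_tu_t$. As before we may assume $p/n\le\omega$, and Step 5 of Section A.1 gives $\mathcal G\le C'\mathcal B_T$.

There are at most $\mathcal G/\varepsilon$ restarts. Applying (14) between consecutive restarts yields
$$\sum_{t=1}^T\min(\mathcal E_t,\omega)\le C\big(1+r_0+\mathcal G+(1+\bar r)\,\mathcal G/\varepsilon\big).$$
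Finally, a beaten iteration either triggers a restart or has $M(\theta_t)>4M(\nu)$. In the second case (12) gives $\mathcal E_t>\omega$, so this iteration already contributes $\omega$ to the sum above. $\square$
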